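\documentclass[11pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[definition]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\MOSA}{M-OSA}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\G}{\mathbf{G}}
\newcommand{\HH}{\mathbf{H}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\J}{\mathbf{J}}
\newcommand{\M}{\mathbf{M}}
\newcommand{\PP}{\mathbf{P}}
\newcommand{\RR}{\mathbf{R}}
\newcommand{\Sk}{\mathbf{S}}
\newcommand{\U}{\mathbf{U}}
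\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}

\title{Hidden Skip Connections in Orthogonal Self-Attention}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Orthogonal Self-Attention (OSA) was introduced so that Transformers can be trained without skip connections.
However, its conditioning guarantee applies when the attention matrix is close to the identity, and such a layer passes each token straight through, as a skip connection would.
We ask whether this can be avoided.
For $N$ Gaussian tokens of dimension $d$, we measure the share of the output that cannot be predicted from the corresponding input token.
We determine its largest value, up to constants, when the Jacobian has root-mean-square spectral norm at most $\lambda$, for $\lambda\ge2$.
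For stacks of OSA layers of any depth the answer is $\min\{1,\lambda^2d/N\}$, and up to an error of this order the stack is a fixed linear skip connection.
For arbitrary permutation equivariant maps the answer is $\min\{1,\lambda^2\log d/\log N\}$, for large $d$ and $d\le N\le\exp(d^{1/100})$.
We attain the second rate with a new orthogonal attention layer, whose scores are entrywise products of OSA scores and whose inverse Jacobian obeys the same bound.
Thus attention can be both well-conditioned and nearly free of hidden skip connections exactly when the sequence length is at most polynomial in the width, while OSA stacks fail as soon as it is superlinear.
\end{abstract}

\section{Introduction}

A skip connection gives each token a route through a layer that bypasses attention.
Such routes protect Transformers from rank collapse \citep{dong}, but they are also suspected of making deep networks behave like shallow ones \citep{veit,ji}.
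This has led to several proposals for stable skipless Transformers.
One of these is the Orthogonal Self-Attention (OSA) of \citet{osa}, in which the attention matrix is the exponential of a skew-symmetric score matrix.

Orthogonality looks like a way to do without the bypass entirely, since an orthogonal matrix is perfectly conditioned even if its diagonal vanishes.
However, the Jacobian also contains the derivative of the attention matrix.
\citet[Theorem 4.4]{osa} control this term by making the scores small, which brings the attention matrix back to the identity.
Related designs make a similar choice: one scheme of \citet{he} starts from identity attention, \citet{noci} centre the attention matrix at the identity, and \citet{ji} aim to make it diagonally dominant.
These works treat a token-wise route as a sufficient condition for stability.
We ask whether it is necessary: \emph{must a well-conditioned attention layer contain a hidden skip connection?}

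We define the \emph{contextual share} $\eta$ of a layer as its normalised squared distance from all token-wise maps.
We first show that a stack of OSA layers whose Jacobian has norm at most $\lambda$ satisfies $\eta=O(\lambda^2d/N)$, whatever its depth and weights, and that one layer attains this rate.
With MLPs between the layers, the bound grows by at most a factor of the depth.
So no choice of weights gives a well-conditioned OSA layer without a hidden skip connection when $N\gg d$, which is the regime in which OSA is cheaper than Softmax Self-Attention (SSA).

We then allow any permutation equivariant map, and prove that $\eta=O(\lambda^2\log d/\log N)$.
Finally, we show that this much weaker restriction is the true one, and that orthogonal attention attains it.
Most of the technical work is here, since the Jacobian must be bounded without the factor $\log N$ that general matrix concentration inequalities lose.

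The closest results we know of, besides the conditioning guarantees above, are the estimates of the Lipschitz constant of particular attention layers by \citet{kim} and \citet{castin}.
We are not aware of an earlier bound on how far a well-conditioned layer can be from a token-wise map.
Our comparison of $N$ with the number of low-degree polynomials is analogous to the one that governs kernel regression in high dimension \citep{ghorbani}.

\section{Hidden Skip Connections}

Let $\X\in\R^{N\times d}$ have rows $x_1,\dots,x_N$, where $N\ge2$.
The multihead OSA layer of \citet{osa}, with $h$ heads of dimension $d_v$, is
\begin{align}\label{eq:osa}
\MOSA(\X)=\sum_{k=1}^h\exp(\X\W_k\X^\top)\X\W_k^V\W_k^O,
\end{align}
where $\W_k=\frac{\alpha_k}{\sqrt{d_v}}\big(\W_k^Q(\W_k^K)^\top-\W_k^K(\W_k^Q)^\top\big)$.
We take the exponential to be exact.
An \emph{OSA-only network} is a composition of such layers.
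An \emph{OSA-Transformer} with $L$ blocks alternates $L$ such layers with continuously differentiable token-wise MLPs.

Throughout, $F:\R^{N\times d}\to\R^{N\times d}$ is a continuously differentiable map with rows $F_i$, which may be a single layer or a whole network.
Its Jacobian $\J(\X)$ has blocks $\J_{ij}=\partial F_i/\partial x_j\in\R^{d\times d}$.
We write $\norm{\cdot}$, $\norm{\cdot}_F$ and $|\cdot|$ for the spectral, Frobenius and Euclidean norms.
The letters $c,C$ denote positive absolute constants which may change from line to line.
In all expectations, $\X$ has independent $\mathcal N(0,1)$ entries and the weights are fixed.

\subsection{Contextual Share}

\begin{definition}
For square-integrable $F$, the \emph{hidden skip connection} is the token-wise map $f_i(x_i)=\E[F_i(\X)\mid x_i]$, and the \emph{contextual share} is
\begin{align}
\eta(F)=\frac1{Nd}\sum_{i=1}^N\E\,|F_i(\X)-f_i(x_i)|^2.
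\end{align}
\end{definition}

The map $(f_i)$ is the best token-wise approximation to $F$, so $\sqrt\eta$ is a seminorm which vanishes on token-wise maps.
If $F$ preserves the Frobenius norm, then $\eta\in[0,1]$, and $1-\eta$ is the fraction of the output energy carried by the hidden skip connection.

For orthogonal attention, a small value of $\eta$ cannot be explained by the outputs collapsing to a constant.
If $F(\X)=\A(\X)\X$ is permutation equivariant and $\A$ is orthogonal, then $\E F_1^\top F_1=\I_d$.
Hence $\E f_1^\top f_1\preceq\I_d$, and this matrix has trace $(1-\eta)d$.
When $\eta$ is small, the hidden skip connection therefore carries almost all of the energy in almost all feature directions.

\subsection{Conditioning}

We measure the Jacobian by
\begin{align}
\Lambda(F)^2=\E\norm{\J}^2,\qquad
\Lambda_\pm(F)^2=\E\max\{\norm{\J},\norm{\J^{-1}}\}^2,
\end{align}
and we only consider maps with $\Lambda(F)<\infty$, which are square-integrable.
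Our upper bounds on $\eta$ use only $\Lambda$, while our constructions control the larger quantity $\Lambda_\pm$.

Both are related to the condition number $\kappa=\norm{\J}\norm{\J^{-1}}$.
Clearly $\E\kappa\le\Lambda_\pm^2$.
If $F$ preserves the Frobenius norm, then differentiating $\norm{F(\X)}_F^2=\norm{\X}_F^2$ shows that $\J^\top$ sends $F(\X)$ to $\X$.
The smallest singular value of $\J$ is then at most $1$, and so $\Lambda^2\le\E\kappa^2$.

\section{Analysis of OSA}

Comparing power series gives $\exp(\X\W\X^\top)\X=\X\exp(\W\X^\top\X)$.
This is the same use of associativity that underlies linear attention \citep{katharopoulos}.
It shows that the layer \eqref{eq:osa} has the form
\begin{align}\label{eq:gram}
F(\X)=\X\,\M(\X^\top\X)
\end{align}
for a smooth function $\M$ with values in $\R^{d\times d}$.
The form \eqref{eq:gram} is preserved under composition, so it holds for every OSA-only network.

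\subsection{Jacobian Analysis}

By \eqref{eq:gram}, tokens communicate through only $d(d+1)/2$ numbers in each layer.
Theorem \ref{thm:rank} turns this into a bound on the off-diagonal blocks of the Jacobian, valid at every input.
The proof is in Appendix \ref{proof:rank}.

\begin{theorem}\label{thm:rank}
Suppose that $F_i(\X)=\phi(x_i,g(\X))$, where $\phi$ and $g:\R^{N\times d}\to\R^\rho$ are continuously differentiable. Then
\begin{align}
\sum_{i\ne j}\norm{\J_{ij}(\X)}_F^2\le4\rho\norm{\J(\X)}^2\quad\text{for every }\X,
\qquad\text{and}\qquad
\eta(F)\le\frac{4\rho\,\Lambda(F)^2}{Nd}.
\end{align}
An OSA-Transformer with $L$ blocks has this form with $\rho=Ld(d+1)/2$, and so satisfies $\eta(F)\le2L(d+1)\Lambda(F)^2/N$.
\end{theorem}

In particular, at any input, interactions between different tokens account for at most a fraction $2L(d+1)\kappa^2/N$ of $\norm{\J}_F^2$.

\subsection{OSA-Only Networks}

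Without MLPs, the dependence on depth disappears and the token-wise approximation can be taken to be linear.
Note that only the Jacobian of the whole network appears in the bound.
The proof is in Appendix \ref{proof:linear}.

\begin{theorem}\label{thm:linear}
For every OSA-only network $F$, there is a constant matrix $\bar\M\in\R^{d\times d}$ such that
\begin{align}
\eta(F)\le\frac1{Nd}\,\E\norm{F(\X)-\X\bar\M}_F^2\le\frac{8(d+1)}{N}\,\Lambda(F)^2.
\end{align}
\end{theorem}

This rate is attained by a single layer with the query-key initialisation of \citet{osa} and a suitable $\alpha$.
The proof is in Appendix \ref{proof:osa-sharp}.

\begin{theorem}\label{thm:osa-sharp}
Let $d$ be even, $N\ge d$ and $\lambda\ge2$. There is a norm-preserving OSA layer $F$ with
\begin{align}
\Lambda_\pm(F)\le\lambda,\qquad \eta(F)\ge c\min\Big\{1,\frac{\lambda^2d}{N}\Big\}.
\end{align}
\end{theorem}

\section{Analysis of General Attention}

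The bounds above come from the low-rank structure of OSA, and one might hope that a richer mechanism escapes them altogether.
Theorem \ref{thm:general} shows that permutation equivariance alone forces a hidden skip connection on long sequences.
It applies, for example, to non-causal SSA Transformers without positional information, of any depth and internal width.
The proof is in Appendix \ref{proof:general}.

\begin{theorem}\label{thm:general}
Let $F$ be permutation equivariant. For every integer $p\ge1$,
\begin{align}\label{eq:general-p}
\eta(F)\le\Lambda(F)^2\left(\frac1p+\frac pN\binom{d+p-1}{d}\right).
\end{align}
In particular,
\begin{align}\label{eq:general}
\eta(F)\le2\Lambda(F)^2\,\frac{\log(4d+4)}{\log N}.
\end{align}
\end{theorem}

The two terms in \eqref{eq:general-p} arise from expanding $F_i$ in polynomials of $x_i$, with coefficients that depend on the other tokens.
High-degree terms have large derivatives in $x_i$, so they must be small.
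Low-degree terms are few, and their coefficients are shared by many outputs.
A change in one coefficient moves all of these outputs at once, so the coefficients must be nearly constant.

\begin{remark}
Equivariance cannot be dropped: a cyclic shift of the tokens has $\Lambda_\pm=\eta=1$.
On the other hand, the tokens may share a latent context.
If they are independent $\mathcal N(\mu,\Sigma)$ given a random pair $(\mu,\Sigma)$ with $\Sigma\preceq\I_d$, we can apply the theorem to $\X\mapsto F(\mathbf 1\mu+\X\Sigma^{1/2})$.
The same bound follows, for a token-wise map that may depend on $(\mu,\Sigma)$.
\end{remark}

\section{Hadamard OSA}\label{sec:hadamard}

We now construct an orthogonal attention layer that matches Theorem \ref{thm:general}.
Fix an odd integer $q\ge3$, an integer $m\ge1$ and a strength $t\in(0,1]$.
Given $\Y\in\R^{N\times qm}$ with entries $y_{isk}$, where $s\le q$ and $k\le m$, define the angles $\theta_{isk}=2\pi\Phi(y_{isk})$, where $\Phi$ is the Gaussian distribution function. Set
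\begin{align}\label{eq:hadamard}
(\HH_s)_{ij}=\sqrt{\frac2m}\sum_{k=1}^m\sin(\theta_{isk}-\theta_{jsk}),\qquad
\Sk(\Y)=\frac t{\sqrt N}\,\HH_1\circ\dots\circ\HH_q,
\end{align}
where $\circ$ is the entrywise (Hadamard) product.
Each $\HH_s$ is an OSA score matrix with queries $\sin\theta$ and keys $\cos\theta$.
As $q$ is odd, $\Sk$ is skew-symmetric.

A \emph{Hadamard OSA head} with $r$ rotations acts on $w>rqm$ features by
\begin{align}\label{eq:head}
[\Y_1,\dots,\Y_r,\Z]\mapsto[\Y_1,\dots,\Y_r,\A\Z],\qquad \A=e^{\Sk(\Y_1)}\cdots e^{\Sk(\Y_r)}.
\end{align}
A \emph{Hadamard OSA layer} splits the $d$ features into groups and applies one head to each group.
It is smooth, permutation equivariant, norm-preserving and invertible.
Keeping some features fixed to steer the others is the coupling idea of \citet{dinh}, and entrywise powers of scores are familiar from polynomial attention \citep{kacham}.

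\subsection{Jacobian Analysis}

The next theorem shows that these layers are optimal up to constants, and that their hidden skip connection can be made as weak as we like.
The proof is in Appendix \ref{proof:hadamard}.

\begin{theorem}\label{thm:hadamard}
Let $d\le N\le\exp(d^{1/100})$.
\begin{enumerate}
\item If $d$ exceeds an absolute constant, then for every $\lambda\ge2$ there is a Hadamard OSA layer with $r=1$ such that
\begin{align}
\Lambda_\pm(F)\le\lambda,\qquad\eta(F)\ge c\min\Big\{1,\frac{\lambda^2\log d}{\log N}\Big\}.
\end{align}
\item If $\varepsilon\in(0,\frac12]$ and $d\ge d_0(\varepsilon)$, then there is a Hadamard OSA layer such that
\begin{align}
\eta(F)\ge1-\varepsilon,\qquad
\Lambda_\pm(F)^2\le\frac{C\log^3(2/\varepsilon)}{\varepsilon}\cdot\frac{\log N}{\log d}.
\end{align}
\end{enumerate}
\end{theorem}

Together with Theorem \ref{thm:general}, this shows that in the stated range the least value of $\Lambda_\pm$ among permutation equivariant maps with $\eta\ge\frac12$ is of order
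\begin{align}
\sqrt{\log N/\log d}.
\end{align}
In particular, as $d\to\infty$ with $N\ge d$, one can keep $\eta\ge\frac12$ and $\Lambda_\pm$ bounded if and only if $N\le d^{O(1)}$.
An OSA-only network with $\eta\ge\frac12$ has $\Lambda\ge c\sqrt{N/d}$.

\subsection{Complexity Analysis}

Evaluating the scores \eqref{eq:hadamard} for all heads takes $O(N^2d)$ operations, as for SSA, so we give up the linear cost of OSA.
The low-rank structure behind that cost cannot be retained.
By Theorem \ref{thm:rank}, if tokens communicate through $\rho$ shared numbers and $\eta\ge\frac12$, then $\rho\ge Nd/(8\Lambda^2)$.
For bounded $\Lambda$, the shared state must be a constant fraction of the size of the whole input.

\section{Conclusion}

We have determined, up to constants, how far a well-conditioned attention layer can be from a token-wise map.
On long sequences, every well-conditioned OSA-only network is close to a linear skip connection.
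Orthogonality is not the cause, since Hadamard OSA does as well as any permutation equivariant map.

Apart from the pointwise bound in Theorem \ref{thm:rank}, our results concern Gaussian tokens and mean-square Jacobian norms.
We have not optimised constants, and the upper bounds say nothing about short sequences such as those in the experiments of \citet{osa}, where $N<d$.
We do not know whether the factor $L$ in Theorem \ref{thm:rank} is sharp, or what the optimal rate is when $\Lambda_\pm$ is replaced by $\kappa$.
Whether a larger contextual share improves learned representations is an empirical question that we leave open.

\appendix

\section{Standard Results}

We write $\ell=\log N$ and $[n]=\{1,\dots,n\}$, and use the following facts.

\paragraph{Poincar\'e inequality and Hermite expansion \citep{bakry}.}
Let $u$ be a vector-valued function of a standard Gaussian vector, with square-integrable Jacobian $Du$. Then $\E|u-\E u|^2\le\E\norm{Du}_F^2$.
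This remains true if some coordinates are independent $\chi$ variables, since these are norms of Gaussian vectors.
If $u=\sum_k\mathrm{He}_k\,c_k$ is the expansion in orthonormal Hermite polynomials, and $|k|$ is the degree of the multi-index $k$, then $\E\norm{Du}_F^2=\sum_k|k|\,|c_k|^2$.
Integrating out some variables against a polynomial in those variables commutes with weak differentiation in the others.

\paragraph{Gaussian matrices \citep{vershynin}.}
Let $\G_{n\times n'}$ be an $n\times n'$ standard Gaussian matrix. For $p\ge1$,
\begin{align}\label{eq:gauss}
\E\norm{\G_{n\times n'}}^2\le(\sqrt n+\sqrt{n'})^2+1,\qquad
\big(\E\norm{\G_{n\times n'}}^{2p}\big)^{1/p}\le C(n+n'+p).
\end{align}
For $N\ge d$, we also have $\E\norm{\X^\top\X-N\I_d}^8\le C(Nd)^4$.

\paragraph{Bartlett decomposition \citep{muirhead}.}
For $N\ge d$, let $\X=\U\RR$ be the reduced QR decomposition with positive diagonal.
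The entries of $\RR$ are independent, with $\RR_{kk}\sim\chi_{N-k+1}$ and $\RR_{kl}\sim\mathcal N(0,1)$ for $k<l$.

\paragraph{Matrix Bernstein and Chernoff inequalities \citep{tropp}.}
Let $\V_k$ be finitely many independent random matrices, of dimensions at most $N$, with $\norm{\V_k}\le R$.
If they are centred and $v=\max\{\norm{\sum\E\V_k\V_k^\top},\norm{\sum\E\V_k^\top\V_k}\}$, then with probability at least $1-N^{-30}$,
\begin{align}\label{eq:bernstein}
\Big\lVert\sum\V_k\Big\rVert\le C(\sqrt{v\ell}+R\ell).
\end{align}
If instead they are positive semidefinite, then with probability at least $1-N^{-30}$,
\begin{align}\label{eq:chernoff}
\Big\lVert\sum\V_k\Big\rVert\le C\Big(\Big\lVert\sum\E\V_k\Big\rVert+R\ell\Big).
\end{align}

\section{Proofs}

\subsection{Proof of Theorem \ref{thm:rank}}\label{proof:rank}
\begin{proof}
For $i\ne j$ we have $\J_{ij}=\partial_g\phi(x_i,g)\,\partial g/\partial x_j$.
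Hence, for any $I\subset[N]$, the submatrix $(\J_{ij})_{i\in I,j\notin I}$ has rank at most $\rho$.
Its spectral norm is at most $\norm{\J}$, so
\begin{align}
\sum_{i\in I,\,j\notin I}\norm{\J_{ij}}_F^2\le\rho\norm{\J}^2.
\end{align}
For a uniformly random subset $I$, each ordered pair $i\ne j$ appears with probability $\frac14$.
Averaging gives the first bound.
The Poincar\'e inequality in the tokens other than $x_i$ gives $\E|F_i-f_i|^2\le\sum_{j\ne i}\E\norm{\J_{ij}}_F^2$, and summing over $i$ gives the second.

For an OSA-Transformer, let $g(\X)$ list the Gram matrices of the inputs to the $L$ attention layers.
By \eqref{eq:gram}, once these symmetric matrices are given, each block acts on each token separately.
This defines $\phi$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:linear}}\label{proof:linear}
\begin{proof}
The first inequality holds because $\X\bar\M$ is token-wise.
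Write $\Lambda=\Lambda(F)$.
If $N<2d$, take $\bar\M=0$.
As $F$ is odd, it has mean zero, and the Poincar\'e inequality gives $\E\norm F_F^2\le Nd\Lambda^2\le2d^2\Lambda^2$, which suffices.

Now let $N\ge2d$, and let $\X=\U\RR$ be the reduced QR decomposition.
By \eqref{eq:gram}, $F(\U\RR')=\U\Psi(\RR')$ for every $\RR'$, where $\Psi(\RR')=\RR'\M(\RR'^\top\RR')$.
Therefore $\norm{D\Psi(\RR)}\le\norm{\J(\X)}$.

Next, take a unit vector $\xi\in\R^N$ orthogonal to the columns of $\X$, and any row vector $v\in\R^d$.
The perturbation $\xi v$ does not change $\X^\top\X$ to first order, so $\J$ sends it to $\xi v\M(\X^\top\X)$.
Hence $\norm{\M(\X^\top\X)}\le\norm{\J}$, and by \eqref{eq:gauss},
\begin{align}
\norm{\E\Psi(\RR)}\le\E\big[\norm{\X}\norm{\J}\big]\le2\sqrt N\Lambda.
\end{align}
The Poincar\'e inequality gives $\E\chi_k\ge\sqrt{k-1}$, so $\E\RR$ is diagonal with entries at least $\sqrt{N-d}\ge\sqrt{N/2}$.
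Thus $\bar\M=(\E\RR)^{-1}\E\Psi(\RR)$ satisfies $\norm{\bar\M}\le3\Lambda$.

The function $\Psi(\RR)-\RR\bar\M$ has mean zero and depends on $d(d+1)/2$ independent Gaussian and $\chi$ variables.
Its Jacobian has spectral norm at most $\norm{\J}+3\Lambda$.
The Poincar\'e inequality now gives
\begin{align}
\E\norm{F(\X)-\X\bar\M}_F^2=\E\norm{\Psi(\RR)-\RR\bar\M}_F^2\le\frac{d(d+1)}2(4\Lambda)^2,
\end{align}
as required.
\end{proof}

\subsection{Proof of Theorem \ref{thm:osa-sharp}}\label{proof:osa-sharp}
\begin{proof}
Take two heads with the same $\alpha$ and the same query-key weights, with $[\W^Q,\W^K]\in\R^{d\times d}$ orthogonal and $\sum_k\W_k^V\W_k^O=\I_d$.
Then $\Omega=\W^Q(\W^K)^\top-\W^K(\W^Q)^\top$ is skew-symmetric and orthogonal, and with $t=\alpha/\sqrt{d_v}>0$,
\begin{align}
F(\X)=\exp(t\X\Omega\X^\top)\X=\X\exp(t\Omega\X^\top\X).
\end{align}

\emph{Conditioning.}
The formula
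\begin{align}\label{eq:dexp}
\partial e^{\Sk}=\int_0^1e^{u\Sk}\,(\partial\Sk)\,e^{(1-u)\Sk}\,du
\end{align}
shows that $\norm{\partial e^{\Sk}}_F\le\norm{\partial\Sk}_F$ for skew-symmetric $\Sk$.
Hence $\norm{\J}\le1+2t\norm{\X}^2$.
The map $F$ preserves both $\norm{\X}$ and $\X\Omega\X^\top$, so its inverse is the same map with $-t$, and $\norm{\J^{-1}}$ obeys the same bound.
By \eqref{eq:gauss}, $\Lambda_\pm(F)\le1+CtN$.

\emph{Contextual share.}
Let $\Delta=\X^\top\X-N\I_d$ and $\PP=tN\Omega$, so that $F(\X)=\X e^{\PP+t\Omega\Delta}$.
We apply Duhamel's formula
\[
e^{s(\PP+t\Omega\Delta)}=e^{s\PP}+\int_0^se^{u(\PP+t\Omega\Delta)}\,t\Omega\Delta\,e^{(s-u)\PP}\,du
\]
twice.
Since $e^{u\PP}$ is orthogonal and $\norm{\X e^{u(\PP+t\Omega\Delta)}}_F=\norm{\X}_F$, this gives
\begin{align}
F(\X)=\X e^{\PP}+\X\mathcal T(\Delta)+\EE,\qquad
\mathcal T(\B)=t\int_0^1e^{u\PP}\Omega\B e^{(1-u)\PP}du,
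\end{align}
with $\norm{\EE}_F\le\frac12t^2\norm\Delta^2\norm{\X}_F$.
By Cauchy--Schwarz, $\E\norm{\EE}_F^2\le Ct^4(Nd)^3$.

Let $\Pi(\B)=\frac12(\B+\Omega^\top\B\Omega)$ be the orthogonal projection onto the matrices that commute with $\Omega$.
Then $\Pi(\mathcal T(\B))=t\Omega\,\Pi(\B)e^{\PP}$, so $\norm{\mathcal T(\B)}_F\ge t\norm{\Pi(\B)}_F$.
The first row of $\X\mathcal T(\Delta)$ is a function of $x_1$ plus $x_1\mathcal T(\Delta')$, where $\Delta'=\sum_{j\ge2}(x_j^\top x_j-\I_d)$ is centred and independent of $x_1$.
Since $x\perp x\Omega$, we have $\norm{\Pi(x^\top x)}_F^2=\frac12|x|^4$.
Therefore
\begin{align}
\eta\big(\X\mathcal T(\Delta)\big)=\frac1d\,\E\norm{\mathcal T(\Delta')}_F^2
\ge\frac{t^2(N-1)}d\Big(\frac{d(d+2)}2-d\Big)\ge\frac{t^2Nd}4.
\end{align}
As $\sqrt\eta$ is a seminorm, $\sqrt{\eta(F)}\ge\frac12t\sqrt{Nd}-Ct^2Nd$.
Both claims follow on taking $t=c\min\{\lambda/N,(Nd)^{-1/2}\}$ with $c$ small enough.
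\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}\label{proof:general}
\begin{proof}
Write $\Lambda=\Lambda(F)$, $\delta=\E\norm{\J_{11}}_F^2$ and $\omega=\sum_{j\ne1}\E\norm{\J_{1j}}_F^2$.
The first block row of $\J$ has $d$ rows, so $\delta+\omega\le d\Lambda^2$.

Let $n=\lceil N/p\rceil$, so that $n-1\le(N-1)/p$.
Put $\X'=(x_j)_{j>n}$ and $g=\E[F_1\mid x_1,\X']$.
By equivariance and orthogonality,
\begin{align}\label{eq:split}
d\,\eta(F)=\E|F_1-g|^2+\E|g-f_1|^2.
\end{align}
The $N-1$ terms of $\omega$ are equal.
Hence the Poincar\'e inequality in $x_2,\dots,x_n$ bounds the first term of \eqref{eq:split} by $\frac{n-1}{N-1}\omega\le\omega/p$.

For the second term, expand $g=\sum_k\mathrm{He}_k(x_1)c_k(\X')$, where $c_k=\E[\mathrm{He}_k(x_1)F_1\mid\X']$.
Then $\E|g-f_1|^2=\sum_k\E|c_k-\E c_k|^2$.
By Jensen's inequality,
\begin{align}
\sum_k|k|\,\E|c_k|^2=\E\norm{\partial g/\partial x_1}_F^2\le\delta,
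\end{align}
so the indices with $|k|\ge p$ contribute at most $\delta/p$.

Now fix any $k$. Exchanging token $1$ with a token $i\le n$ leaves $\X'$ unchanged, so
\begin{align}
c_k=\E\Big[\frac1n\sum_{i\le n}\mathrm{He}_k(x_i)F_i\Bigm|\X'\Big].
\end{align}
Its Jacobian with respect to $\X'$ is $\E[\B\mid\X']$, where $\B=\frac1n\sum_{i\le n}\mathrm{He}_k(x_i)(\J_{ij})_{j>n}$.
Let $\zeta=(\mathrm{He}_k(x_i))_{i\le n}\in\R^n$.
The matrix $\B$ has $d$ rows, and it is the product of $\frac1n\zeta^\top\otimes\I_d$ with a submatrix of $\J$.
Hence $\norm{\B}_F\le\sqrt d\,|\zeta|\norm{\J}/n$.
As $\E[|\zeta|^2\mid\X']=n$, the conditional Cauchy--Schwarz inequality gives
\begin{align}
\norm{\E[\B\mid\X']}_F^2\le\frac dn\,\E\big[\norm{\J}^2\mid\X'\big].
\end{align}
By the Poincar\'e inequality, $\E|c_k-\E c_k|^2\le d\Lambda^2/n\le d\Lambda^2p/N$.
There are $\binom{d+p-1}{d}$ indices with $|k|<p$, and adding the three contributions proves \eqref{eq:general-p}.

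Finally, take $p=1+\lfloor\log N/\log(4d+4)\rfloor$.
Then $p^2\binom{d+p-1}d\le4^{p-1}(d+1)^{p-1}\le N$, so $\eta(F)\le2\Lambda^2/p$.
This implies \eqref{eq:general}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:hadamard}}\label{proof:hadamard}

We begin with three lemmas about a single score matrix \eqref{eq:hadamard}.
Throughout, $d$ is large, $\log d\le\ell\le d^{1/100}$, and
\begin{align}\label{eq:params}
q\text{ is odd},\qquad\frac{7\ell}{\log d}\le q\le\frac{9\ell}{\log d},\qquad d^{1/3}\le m\le\min\{d,\sqrt N\}.
\end{align}
Such a $q$ exists because the interval has length at least $2$.
For any fixed $C$ and all large $d$, these conditions imply
\begin{align}\label{eq:sizes}
m^{q-1}\ge N^2,\qquad m^q\le N^9,\qquad(C\ell)^q\le d^{q/90}\le N^{1/10},\qquad C\ell\le m^{1/4}.
\end{align}

The angles $\theta_{isk}$ are independent and uniform modulo $2\pi$.
Write $\theta_i=(\theta_{isk})_{s,k}$.
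We will repeatedly use that, for fixed $i$, the differences $\theta_j-\theta_i$ with $j\ne i$ are independent and uniform modulo $2\pi$, and are jointly independent of $\theta_i$.

For $I\subset[q]$, let $\HH_I$ be the entrywise product of the $\HH_s$ with $s\in I$, where $\HH_\emptyset=\mathbf{11}^\top-\I_N$.
Write $\HH=\HH_{[q]}$ and $\HH_{-s}=\HH_{[q]\setminus\{s\}}$.
Each $\HH_I$ is symmetric or skew-symmetric, has zero diagonal, and satisfies $\E(\HH_I)_{ij}^2=1$ for $i\ne j$.

\begin{lemma}\label{lemma:mean}
The matrix $e^{\Sk}$ is independent of $\theta_1$, and $\E e^{\Sk}=\gamma\I_N$ with $\frac12\le\gamma\le1-t^2/4$.
\end{lemma}
\begin{proof}
The first claim holds because $\Sk$ is a function of the differences $\theta_j-\theta_1$ modulo $2\pi$.
Adding $\pi$ to $\theta_{j1k}$ for all $k$ preserves the law of the angles and conjugates $\Sk$ by the reflection in coordinate $j$.
So the off-diagonal entries of $e^{\Sk}$ have mean zero, and by symmetry $\E e^{\Sk}=\gamma\I_N$ with $\gamma=\frac1N\E\tr e^{\Sk}$.

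We have $\frac1N\E\tr\Sk^\top\Sk=t^2(1-1/N)$.
For the fourth moment, expanding the sums of sines gives
\begin{align}
\E(\HH_s)_{12}^4=3-\frac3{2m},\qquad
\E(\HH_s)_{12}(\HH_s)_{23}(\HH_s)_{34}(\HH_s)_{41}=\frac4{m^2}\cdot\frac m8=\frac1{2m}.
\end{align}
In the second expression, only terms in which all four sines have the same index $k$ survive.
Also $\E\HH_{12}^2\HH_{13}^2=1$ by independence.
Grouping closed walks of length four by whether they visit two, three or four tokens, and using \eqref{eq:sizes}, we get
\begin{align}
\frac1N\E\tr\Sk^4\le t^4\Big(\frac{3^q}N+2+\frac N{(2m)^q}\Big)\le4t^4.
\end{align}
The eigenvalues of $\Sk$ are purely imaginary, and $1-\frac{x^2}2\le\cos x\le1-\frac{x^2}2+\frac{x^4}{24}$.
Hence $1-\frac{t^2}2\le\gamma\le1-\frac{t^2}2(1-\frac1N)+\frac{t^4}6$, which proves the claim for $t\le1$ and $N\ge6$.
\end{proof}

Let $\D_j\in\R^{N\times qm}$ be the Jacobian of the $j$-th column of $\HH/\sqrt N$ with respect to $\theta_j$:
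\begin{align}\label{eq:D}
(\D_j)_{i,(s,k)}=-\sqrt{\frac2{Nm}}\cos(\theta_{isk}-\theta_{jsk})\,(\HH_{-s})_{ij}.
\end{align}
For $v=(v_1,\dots,v_N)\in(\R^{qm})^N$, let $\EE(v)$ be the $N\times N$ matrix with columns $\D_jv_j$.
By skew-symmetry, perturbing the angles in the direction $v$ gives
\begin{align}\label{eq:dS}
\partial\Sk=t\big(\EE(v)-\EE(v)^\top\big).
\end{align}

\begin{lemma}\label{lemma:D}
With probability at least $1-N^{-20}$,
\begin{align}
\Big\lVert\sum_j\D_j\D_j^\top\Big\rVert\le Cq,\qquad\max_j\norm{\D_j}^2\le\frac Cm.
\end{align}
Both left-hand sides are always at most $N^{12}$.
\end{lemma}
\begin{proof}
We always have $(\HH_{-s})_{ij}^2\le(2m)^{q-1}\le N^{10}$.
Thus $\sum_j\norm{\D_j}_F^2\le2qN^{11}\le N^{12}$, which gives the last claim.
For the first claim we intersect fewer than $N^{10}$ events, each of probability at least $1-N^{-30}$.

\emph{Step 1: entries and rows.}
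Call a pair $(i,j)$ \emph{tame} if $(\HH_s)_{ij}^2\le C_0\ell$ for all $s$.
By Hoeffding's inequality, for a suitable absolute constant $C_0$, we may assume that all pairs are tame.
For a tame pair, \eqref{eq:sizes} gives $(\HH_I)_{ij}^2\le N^{1/10}$ for all $I$.

For fixed $i$ and $I$, the variables $(\HH_I)_{ij}^2\mathbf 1\{(i,j)\text{ tame}\}$ with $j\ne i$ are independent, have mean at most $1$, and are at most $N^{1/10}$.
By \eqref{eq:chernoff}, we may assume that
\begin{align}\label{eq:rows}
\max_i\sum_j(\HH_I)_{ij}^2\le CN
\end{align}
for each of the sets $I=[u]\setminus\{s\}$, where $0\le u\le q$ and $s\in[q]$.

\emph{Step 2: spectral norms.}
Let $I$ be one of these sets and let $s\notin I$.
Put $\Theta_k=\diag(e^{\mathrm i\theta_{jsk}})_{j\in[N]}$. Then
\begin{align}
\HH_{I\cup\{s\}}=\sqrt{\frac2m}\sum_{k=1}^m\V_k,\qquad\V_k=\operatorname{Im}(\Theta_k\HH_I\Theta_k^*),
\end{align}
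where the imaginary part is taken entrywise.
Given $\HH_I$, the $\V_k$ are independent and centred, with norm at most $\norm{\HH_I}$.
Since $\HH_I$ has zero diagonal, and $\E\sin(\theta_{isk}-\theta_{jsk})\sin(\theta_{i'sk}-\theta_{jsk})=0$ for distinct $i,i',j$,
\begin{align}\label{eq:variance}
\E[\V_k\V_k^\top\mid\HH_I]=\E[\V_k^\top\V_k\mid\HH_I]=\frac12\diag\Big(\sum_j(\HH_I)_{ij}^2\Big)_{i\in[N]}.
\end{align}
Applying \eqref{eq:bernstein} conditionally, and then \eqref{eq:rows} and \eqref{eq:sizes}, we obtain
\begin{align}
\norm{\HH_{I\cup\{s\}}}\le C\sqrt{N\ell}+m^{-1/4}\norm{\HH_I}.
\end{align}
We iterate this $q-1$ times, starting from $\norm{\HH_\emptyset}\le N$. For every $s$, this gives
\begin{align}\label{eq:Hnorm}
\norm{\HH_{-s}}\le C\sqrt{N\ell}+Nm^{-(q-1)/4}\le C\sqrt{N\ell}.
\end{align}

\emph{Step 3: the first bound.}
Let $\V_{sk}=\operatorname{Re}(\Theta_k\HH_{-s}\Theta_k^*)$, with $\Theta_k$ built from the angles of factor $s$ as above.
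By \eqref{eq:D},
\begin{align}
\sum_j\D_j\D_j^\top=\frac2{Nm}\sum_{s=1}^q\sum_{k=1}^m\V_{sk}\V_{sk}^\top.
\end{align}
Given $\HH_{-s}$, the $m$ terms of the inner sum are independent and have norm at most $\norm{\HH_{-s}}^2$.
Their mean is given by \eqref{eq:variance}, as the same calculation applies to cosines.
By \eqref{eq:chernoff}, \eqref{eq:rows} and \eqref{eq:Hnorm}, the inner sum has norm at most $C(mN+N\ell^2)\le CmN$.
Summing over $s$ proves the first bound.

\emph{Step 4: the second bound.}
Fix $j$. Row $j$ of $\D_j$ vanishes, and the other rows $\xi_i$ are independent.
We claim that $\E\xi_i^\top\xi_i=\I_{qm}/(Nm)$.
For entries indexed by $(s,k)$ and $(s,k')$, this follows from \eqref{eq:D}, the orthogonality of the cosines and $\E(\HH_{-s})_{ij}^2=1$.
For entries indexed by $(s,k)$ and $(s',k')$ with $s\ne s'$, the expectation contains the factor
\[
\E\big[\cos(\theta_{isk}-\theta_{jsk})(\HH_s)_{ij}\big],
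\]
which vanishes because the integrand is odd in the differences.

If $(i,j)$ is tame, then $|\xi_i|^2\le2qN^{-9/10}$.
Applying \eqref{eq:chernoff} to the matrices $\xi_i^\top\xi_i\mathbf 1\{(i,j)\text{ tame}\}$, which have size $qm\le N$, gives
\begin{align}
\norm{\D_j}^2\le C\Big(\frac1m+q\ell N^{-9/10}\Big)\le\frac Cm,
\end{align}
where we use $m\le\sqrt N$ and $q\ell\le9N^{1/50}$.
\end{proof}

It remains to multiply \eqref{eq:dS} by the values.
Here \eqref{eq:chernoff} would lose a factor of $\ell$, which is larger than the bound we want.
We instead compare moments with those of a Wishart matrix, adapting the comparison arguments of \citet{ht} and \citet{bvh}.
The bound \eqref{eq:partition} below is in the spirit of \citet{buchholz}.

\begin{lemma}\label{lemma:gauss}
Let $\D_1,\dots,\D_N\in\R^{N\times n}$ be deterministic, with $\norm{\sum_j\D_j\D_j^\top}\le a$ and $\max_j\norm{\D_j}^2\le b$, where $a,b>0$.
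Let $\Z\in\R^{N\times w'}$ be standard Gaussian, where $n,w'\le w\le N$.
For $p=\lceil\ell\rceil$, the linear map $T_{\Z}:v\mapsto(\EE(v)-\EE(v)^\top)\Z$, with Euclidean norms on both sides, satisfies
\begin{align}
\big(\E\norm{T_{\Z}}^{2p}\big)^{1/p}\le C\big(a+b(w+\ell)\big).
\end{align}
\end{lemma}
\begin{proof}
The $i$-th row of $\EE(v)^\top\Z$ is $v_i^\top\D_i^\top\Z$, so the map $v\mapsto\EE(v)^\top\Z$ has norm $\max_i\norm{\D_i^\top\Z}$.
The matrix $\D_i^\top\Z$ has the law of $(\D_i^\top\D_i)^{1/2}\G_{n\times w'}$.
Hence the $2p$-th moment of this norm is at most $Nb^p\,\E\norm{\G_{n\times w'}}^{2p}$.
This is acceptable by \eqref{eq:gauss}, as $N^{1/p}\le e$.

Now let $T:v\mapsto\EE(v)\Z=\sum_j(\D_jv_j)z_j$, where $z_j$ are the rows of $\Z$.
With $\PP_j=\D_j\D_j^\top$, we have $TT^\top=\sum_j\PP_j\otimes z_j^\top z_j$. Therefore, writing $j_{p+1}=j_1$,
\begin{align}
\E\tr(TT^\top)^p=\sum_{j_1,\dots,j_p}\tr(\PP_{j_1}\cdots\PP_{j_p})\;\E\prod_{k=1}^p\langle z_{j_k},z_{j_{k+1}}\rangle.
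\end{align}
By Wick's formula, the last expectation is a sum over pairings of the $2p$ Gaussian vectors.
Each pairing contributes a power of $w'$ times the indicator that paired indices agree.
We group pairings by the partition $\sigma$ of $[p]$ that these equalities generate, and obtain
\begin{align}\label{eq:wick}
\E\tr(TT^\top)^p=\sum_\sigma\omega_\sigma\tr\PP_\sigma,\qquad
\PP_\sigma=\sum_{j\text{ constant on each block of }\sigma}\PP_{j_1}\cdots\PP_{j_p}.
\end{align}
Here $\omega_\sigma\ge0$ depends only on $\sigma$ and $w'$, and different blocks may take the same index.

Let $|\sigma|$ be the number of blocks. We claim that
\begin{align}\label{eq:partition}
\norm{\PP_\sigma}\le a^{|\sigma|}b^{p-|\sigma|}.
\end{align}
To see this, give each block with at least two elements an auxiliary tensor factor $\R^N$, which stores its index.
Then $\PP_\sigma$ is a product of $p$ operators, one for each position, each acting as the identity on the auxiliary factors of the other blocks.
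At the first, an intermediate and the last position of a block, these operators are respectively
\[
\sum_j\PP_j\otimes e_j^\top,\qquad\sum_j\PP_j\otimes e_je_j^\top,\qquad\sum_j\PP_j\otimes e_j.
\]
The first and last have norm $\norm{\sum_j\PP_j^2}^{1/2}\le\sqrt{ab}$, and the intermediate ones have norm at most $b$.
At a singleton block, the operator is $\sum_j\PP_j$, of norm at most $a$.
So a block of size $k$ contributes at most $ab^{k-1}$, which proves \eqref{eq:partition}.

Let $\nu=\lceil a/b\rceil$.
Applying \eqref{eq:wick} to $\nu$ scalars $\PP_j=1$ shows that $\sum_\sigma\omega_\sigma\nu^{|\sigma|}=\E\tr(\G_{\nu\times w'}^\top\G_{\nu\times w'})^p$. Hence
\begin{align}
\E\norm T^{2p}\le Nb^p\sum_\sigma\omega_\sigma\nu^{|\sigma|}\le Nw'b^p\,\E\norm{\G_{\nu\times w'}}^{2p}.
\end{align}
Since $(Nw')^{1/p}\le e^2$, the lemma follows from \eqref{eq:gauss} and the triangle inequality.
\end{proof}

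We can now assemble the layer.

\begin{proof}[Proof of Theorem \ref{thm:hadamard}]
Fix $\varepsilon\in(0,\frac12]$ and $r\ge1$, and let $d$ be large in terms of these.
Split the features into $h=\lceil d/\sqrt N\rceil$ groups whose sizes differ by at most one.
Each size $w$ satisfies $\sqrt d/4\le w\le\min\{d,2\sqrt N\}$.
Choose $q$ as in \eqref{eq:params}, and for a group of size $w$ take
\begin{align}
m=\Big\lfloor\frac{\varepsilon w}{2rq}\Big\rfloor.
\end{align}
Since $q\le9d^{1/100}$, the conditions \eqref{eq:params} hold for large $d$.
Moreover $\ell\le w$ and $w/m\le4rq/\varepsilon$, and the block $\Z$ has $w'=w-rqm\ge(1-\varepsilon/2)w$ columns.

\emph{Contextual share.}
Consider one head.
By Lemma \ref{lemma:mean} and the independence of $\Y_1,\dots,\Y_r,\Z$, the matrix $\A$ in \eqref{eq:head} is independent of $(x_1,\Z)$ and has mean $\gamma^r\I_N$.
So the first row of $\A\Z$ is standard Gaussian, and its conditional mean given $x_1$ is $\gamma^rz_1$.
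The head therefore contributes $w'(1-\gamma^{2r})$ to $\E|F_1-f_1|^2$. Summing over heads,
\begin{align}\label{eq:final-eta}
\eta(F)\ge\Big(1-\frac\varepsilon2\Big)\Big(1-\Big(1-\frac{t^2}4\Big)^{2r}\Big).
\end{align}

\emph{Conditioning.}
Let $\Gamma$ be the derivative of $\A\Z$ with respect to $\Y=[\Y_1,\dots,\Y_r]$.
The Jacobian of the head is $(\dot\Y,\dot\Z)\mapsto(\dot\Y,\A\dot\Z+\Gamma\dot\Y)$.
As $\A$ is orthogonal, both this map and its inverse have norm at most $1+\norm\Gamma$.

By \eqref{eq:dexp} and the product rule,
\begin{align}
(\partial\A)\Z=\sum_{k=1}^r\int_0^1\U_{k,u}\,\big(\partial\Sk(\Y_k)\big)\,\U'_{k,u}\Z\,du,
\end{align}
where $\U_{k,u}$ and $\U'_{k,u}$ are orthogonal and depend only on $\Y$.
Given $\Y$, each $\U'_{k,u}\Z$ is standard Gaussian.
Also, the map $y\mapsto2\pi\Phi(y)$ has derivative at most $\sqrt{2\pi}$.
Thus \eqref{eq:dS}, Lemma \ref{lemma:gauss} and Minkowski's inequality give
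\begin{align}\label{eq:Gamma}
\E\big[\norm\Gamma^{2p}\mid\Y\big]^{1/p}\le Cr^2t^2\big(a+b(w+\ell)\big),
\end{align}
whenever $a$ and $b$ are valid bounds in Lemma \ref{lemma:gauss} for all $r$ score matrices.

Outside an event of probability $hrN^{-20}\le N^{-18}$, Lemma \ref{lemma:D} allows $a=Cq$ and $b=C/m$ in every head.
The right-hand side of \eqref{eq:Gamma} is then at most $Cr^3t^2q/\varepsilon$.
On the exceptional event we take $a=b=N^{12}$, and it is at most $Cr^2t^2N^{13}$.

Now condition on the matrices $\Y$ of all heads.
We bound the maximum of $\norm\Gamma^{2p}$ over heads by the sum, and use Jensen's inequality and $h^{1/p}\le e$.
Taking expectations gives $\E\max_{\text{heads}}\norm\Gamma^2\le Cr^3t^2q/\varepsilon$.
The Jacobian of the layer is the direct sum of those of its heads, so
\begin{align}\label{eq:final-lambda}
\Lambda_\pm(F)\le1+Ct\sqrt{r^3q/\varepsilon}.
\end{align}

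For the first part of the theorem, take $r=1$, $\varepsilon=\frac12$ and $t=\min\{1,c\lambda/\sqrt q\}$ with $c$ small enough.
Then \eqref{eq:final-lambda} gives $\Lambda_\pm(F)\le1+\lambda/2\le\lambda$, and \eqref{eq:final-eta} gives $\eta(F)\ge3t^2/16$.
For the second part, take $t=1$ and $r=\lceil2\log(2/\varepsilon)\rceil$.
Then $(3/4)^{2r}\le\varepsilon/2$, so $\eta(F)\ge1-\varepsilon$.
In both cases, the stated bounds follow from $q\le9\log N/\log d$.
\end{proof}

\end{document}
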